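# Competitive N-gram Smoothing Against the Column Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Ohannessian, Orlitsky and Pichapati (2020) showed that, with $n$ samples and $K$ contexts, Good–Turing smoothing comes within $O(\sqrt{K/n})$ of an oracle that knows each row of the conditional probability matrix up to permutation. They proposed a stronger oracle as the natural benchmark for backoff: one that knows the whole matrix up to a single permutation of its columns. We determine the optimal regret against this oracle, up to universal constants, for every sample size, number of contexts, and vocabulary size. Over unrestricted vocabularies it is of order
$$n^{-2/(K+2)}\,\log\Big(2+\frac{\min\{K,n\}}{\log n}\Big).$$
Vocabulary-free competitivity is therefore possible exactly when $K=o(\log n)$, and a smoothed contextual Good–Turing estimator then attains the optimal rate. As a consequence, the bound $\sqrt{K/n}$ against the original oracle improves to $(K/n)^{2/3}$, with no logarithmic factor.

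## 1 Introduction

An N-gram model has to estimate many distributions over one vocabulary, most of them from little data. Backoff methods, such as that of Kneser and Ney (1995), cope by letting the counts of a word in one context influence its probability in another. Competitive analysis asks how much of this shared structure can be learned without assumptions on the source.

For one context and $k$ symbols, Orlitsky and Suresh (2015) compared estimators to an oracle that knows the distribution up to permutation. They obtained regret $\tilde O(\min\{n^{-1/2},k/n\})$ for a variant of the Good–Turing estimator (Good, 1953), and a lower bound of $\tilde\Omega(\min\{n^{-2/3},k/n\})$. The best upper bound we know of is $O(\min\{n^{-2/3},k/n\}\log^{14}(nk))$, proved by Han, Niles-Weed, Shen and Wu (2025) under Poisson sampling. They list a bound free of $k$, a fixed sample size, and the extension to N-grams as open directions.

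The contextual problem was introduced by Falahatgar et al. (2020). Their main theorem bounds the competitive loss of per-context Good–Turing by $O(\min\{1,\sqrt{K/n},Kk/n\})$. Its oracle, however, knows nothing about how the rows align, and so gains nothing from backoff. They argued that whole columns should be permuted instead, derived a contextual Good–Turing formula from this symmetry, and conjectured that the formula has stronger competitive properties. They proved such a guarantee only for Kneser–Ney against an oracle that knows the number of nonzero columns.

Other nearby work uses different benchmarks. It includes minimax conditional estimation (Louati, 2026), unseen species in several populations (Raghunathan et al., 2017), and Poisson empirical Bayes under squared loss, both multivariate (Jana et al., 2022) and compound (Brick et al., 2026).

This paper contributes the following.

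- We find the optimal regret against the column oracle for all $n$, $K$ and $k$, up to universal constants and with a fixed sample size (Theorem 1).
- We show that the vocabulary-free rate is also optimal for the more lenient competitive loss used by Falahatgar et al. (Theorem 2).
- We sharpen their main bound to $(K/n)^{2/3}$, as the first of a family of bounds for oracles that align blocks of contexts (Corollary 3).
- We give a smoothing of contextual Good–Turing that achieves these rates (Section 4). Its analysis controls the permutation oracle by a short exchangeability argument.

Section 2 sets notation. The proofs of the theorems are in Appendix A.

## 2 Preliminaries

We observe $n$ independent pairs $(X_t,Y_t)\in[K]\times[k]$, with $X_t\sim\pi$ and $\Pr(Y_t=j\mid X_t=x)=P_{xj}$. The risk of an estimator $Q$ is
$$r_n(\pi,P,Q)=\mathbb E\sum_x\pi_x\sum_jP_{xj}\log\frac{P_{xj}}{Q_{xj}} .$$
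For a family $\mathcal F$ of classes of matrices, the competitive loss of Falahatgar et al. is
$$\epsilon_n(Q,\mathcal F)=\sup_{\mathcal P\in\mathcal F}\ \sup_{\pi,\,P\in\mathcal P}\big[r_n(\pi,P,Q)-r_n(\mathcal P)\big],\qquad r_n(\mathcal P)=\inf_{Q'}\sup_{\pi,\,P\in\mathcal P}r_n(\pi,P,Q').$$

Let $\mathcal F_{\rm col}$ consist of the orbits of matrices under column permutations. The *column oracle* $Q^P$ is the posterior mean under the uniform prior on the orbit $\mathcal P$ of $P$. Write $r_n^*(\pi,P)$ for its risk. This oracle does not depend on $\pi$, is Bayes for every $\pi$, and has constant risk on the orbit. Hence $r_n(\mathcal P)=\sup_\pi r_n^*(\pi,P)$, and
$$\epsilon_n(Q,\mathcal F_{\rm col})\le R_n(Q):=\sup_{\pi,P}\big[r_n(\pi,P,Q)-r_n^*(\pi,P)\big].\tag{1}$$
We call $R_n(Q)$ the *regret*, and put $R(n,K,k)=\inf_QR_n(Q)$.

Let $N_j\in\mathbb N^K$ be the vector of counts of symbol $j$ across contexts. Its mean $\theta_j=(n\pi_xP_{xj})_x$ is called a *column*. We write $|\cdot|$ for the $\ell_1$ norm of a vector and $e_x$ for the unit vectors. The constants $c,C$ and those implicit in $\lesssim,\asymp$ are universal.

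Let $d(u,v)=u\log(u/v)-u+v$, summed over coordinates for vectors. We use the elementary facts
$$(\sqrt u-\sqrt v)^2\le d(u,v)\le\min\Big\{\frac{(u-v)^2}{v},\ \Big(2+\log_+\frac uv\Big)(\sqrt u-\sqrt v)^2\Big\},\tag{2}$$
$$d(u,w)\le2d(u,v)+(v-w)^2/w,\tag{3}$$
$$\mathbb E\,d(Z,w)=\mathbb E\,d(Z,\mathbb EZ)+d(\mathbb EZ,w).\tag{4}$$
In (3), the difference between the two sides is $d(u,v^2/w)$.

## 3 Theoretical Results

**Competitivity with the column oracle.** Put $\kappa=\min\{K,n\}$ and
$$\rho(n,K)=n^{-2/(K+2)}\log\Big(2+\frac{\kappa}{\log n}\Big).$$

**Theorem 1.** *For all $n\ge2$, $K\ge1$ and $k\ge2$,*
$$R(n,K,k)\asymp\min\Big\{\rho(n,K),\ \log\Big(1+\frac{\kappa k}{n}\Big)\Big\}.$$

For unrestricted vocabularies this reads
$$\sup_kR(n,K,k)\asymp\begin{cases}n^{-2/(K+2)}&K\le\log n,\\ \log(2+K/\log n)&\log n<K\le n,\\ \log n&K>n.\end{cases}$$
With $o(\log n)$ contexts, every relabeling-invariant relation among the rows can thus be exploited with vanishing regret. With more contexts no estimator can do this, including Kneser–Ney and its low-rank extensions. For bigrams with $K=k\le n$, the optimal regret is of order $\log(1+k^2/n)$, which add-one smoothing already attains.

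By (1), the upper bound also holds for the competitive loss. That loss could a priori be much smaller than the regret, because it charges the oracle for its own worst $\pi$. The next result rules this out.

**Theorem 2.** *There is a universal $n_0$ such that, for all $n\ge n_0$ and $K\ge1$,*
$$\sup_k\ \inf_Q\ \epsilon_n(Q,\mathcal F_{\rm col})\asymp\rho(n,K).$$

**From rows to columns.** Fix a partition of the contexts into blocks of size at most $b$. Let $\mathcal F^{(b)}$ be the oracle that knows $P$ up to a separate column permutation in each block.

**Corollary 3.** *There is an estimator $Q$ with*
$$\epsilon_n(Q,\mathcal F^{(b)})\lesssim\log(2b)\,\min\Big\{1,\ \Big(\frac Kn\Big)^{2/(b+2)},\ \frac{Kk}{n}\Big\}.$$

*Proof.* The oracle's posterior factorizes over blocks, and (1) holds for this family for the same reason as before. Apply Theorem 1 in each block $I$, given its number of samples $n_I$. (For $n_I\le1$, use the bound $\log(n_I+1)$ from Section 4.) The regret in the block is at most
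$$C\log(2b)\min\{(n_I+1)^{-2/(b+2)},\ |I|k/(n_I+1)\}.$$
Average with weights $\pi(I)$, using $\pi(I)\,\mathbb E(n_I+1)^{-1}\le1/n$ and Jensen's inequality. ∎

The case $b=1$ is the oracle in Theorem 1 of Falahatgar et al., and the exponent improves from $1/2$ to $2/3$. The case $b=2$ gives their bound against a stronger oracle.

## 4 Smoothed Contextual Good–Turing

**Two easy bounds.** Given $n_x$ samples in context $x$, add-one smoothing has risk at most $\log\frac{n_x+k}{n_x+1}$ there. This follows from Jensen's inequality and $\mathbb E[P_{xj}/(N_{jx}+1)\mid n_x]\le1/(n_x+1)$. A second use of Jensen's inequality gives total risk at most $\log(1+\kappa k/n)$.

Next, give equal mass to each seen symbol and to the set of unseen symbols, spreading the latter evenly. Since $Q^P$ treats unseen symbols alike, this estimator is entrywise at least $Q^P/(n+1)$. So $R\le\log(n+1)$, which is $O(\rho)$ if $n$ is bounded or $K>n^{1/4}$.

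It remains to achieve regret $O(\rho)$ when $n$ is large and $K\le n^{1/4}$.

**The unsmoothed formula.** For a set of symbols, let $\Phi(y)$ be the number with count vector $y$. Let $\Phi_{-j}$ be this *profile* with symbol $j$ removed. With an add-one correction, the contextual Good–Turing formula of Falahatgar et al. estimates the column of a symbol with $N_j=y$ by
$$\hat\theta_{jx}=(y_x+1)\frac{\Phi(y+e_x)+1}{\Phi(y)}.\tag{5}$$

We smooth $\Phi$ by local polynomial regression. Smoothing such ratios goes back to Good (1953); see also Brown et al. (2013). Polynomials on quadratically spaced intervals also underlie local moment matching (Han, Jiao and Weissman, 2018).

**Cells.** Partition $\mathbb N$ into the *short* intervals $\{a\}$, $a<2000^2$, and the *long* intervals $[l^2,(l+1)^2)$, $l\ge2000$. A *cell* $B$ is a product of $K$ such intervals, and $a$ denotes its smallest corner. A long coordinate $x$ has width $w_x=2\sqrt{a_x}+1$. Let $B^+$ be $B$ with the right endpoint added to each long interval. On $B^+$ define
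$$\omega(y)=\prod_{x\text{ long}}\frac{a_x^{\,y_x-a_x}\,a_x!}{y_x!}\in[e^{-3K},1].$$

Given a threshold $T$ and a large universal constant $A$, a cell with $0<|a|\le T$ has parameters
$$\Gamma=e^{AK}(T/|a|)^{1/40},\qquad\tau=\Gamma^{-60},\qquad D=\lceil62\log_2\Gamma\rceil .$$
Let $\Pi$ be the orthogonal projection of $\ell_2(B^+)$ onto the polynomials of total degree at most $D$. From a profile $\Phi'$, form
$$\hat G=\Pi(\Phi'/\omega),\qquad\hat G^x=\begin{cases}a_x\,\hat G(\cdot+e_x)&x\text{ long},\\(a_x+1)\,\Pi\big(\Phi'(\cdot+e_x)/\omega\big)&x\text{ short}.\end{cases}$$
Put $J_x=[a_x\Gamma^{-1/w_x},a_x\Gamma^{1/w_x}]$ for long $x$, and $J_x=[\tau,\Gamma]$ for short $x$. The smoothed formula at $y\in B$ is
$$h_x(y;\Phi')=\operatorname{clip}_{J_x}\big(\hat G^x(y)/\hat G(y)\big).\tag{6}$$
A clipped ratio with nonpositive denominator is defined to be $\min J_x$.

**Algorithm 1.** Let $C_1\ge e^2$ be a universal constant, fixed in the proof of Proposition 7. For a symbol $j$, let $y=N_j$, and let $a$ be the corner of its cell.

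- *Few contexts*, $n^{2/(K+2)}\ge C_1$. Set $T=Kn^{2/(K+2)}/C_1$ and $\lambda=1$.
  - If $y=0$, use (5).
  - If $0<|a|\le T$, use $\hat\theta_{jx}=h_x(y;\Phi_{-j})$.
  - Otherwise, use $\hat\theta_{jx}=y_x+\lambda$.
- *Many contexts*, $n^{2/(K+2)}<C_1$. Set $z=(2+16K/\log n)^{-1}$, $T=\log n/(8\log(1/z))$ and $\lambda=\min\{1,T/K\}$.
  - If $|y|\le T$, use (5).
  - Otherwise, use $\hat\theta_{jx}=y_x+\lambda$.

To obtain $Q$, split the vocabulary into two groups by fair coins, run Algorithm 1 within each group, and normalize $\hat\theta$ in each context. The split serves only to handle the fixed sample size. Averaging over the coins gives a deterministic estimator with no larger risk.

## 5 Conclusion

Suitably smoothed, contextual Good–Turing competes optimally with the oracle from whose symmetry it was derived. Once the number of contexts reaches order $\log n$, no estimator has vanishing regret against that oracle uniformly over vocabularies. Guarantees for backoff over many contexts must therefore restrict either the oracle, as in Corollary 3, or the source, for instance through its rank. Our constants are large, and we make no claim about empirical performance.

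## A Deferred Proofs

### A.1 Algorithm 1 under Poisson sampling

In this subsection, $(\theta_j)$ is any finite family in $\mathbb R_+^K$ with $\sum_j|\theta_j|\le n$. The counts $N_{jx}\sim\mathrm{Poi}(\theta_{jx})$ are independent, and $f_j$ is the mass function of $N_j$. Note that
$$(y_x+1)f_j(y+e_x)=\theta_{jx}f_j(y).$$

The loss is $\sum_jd(\theta_j,\hat\theta_j)$. A rule is *symmetric* if $\hat\theta_j$ is a fixed function of $(N_j,\Phi_{-j})$. Algorithm 1 is symmetric. So is the oracle, which is the posterior mean under a uniform permutation of the family (Greenshtein and Ritov, 2009). The *excess loss on* a set $B$ is the difference between their expected losses, counting only symbols with $N_j\in B$.

We bound the excess loss in three lemmas.

**Lemma 4.** *(a) For $|y|\le\log n$, the excess loss of (5) on $\{y\}$ is $O(K\log n)$.*

*(b) The expected loss of $\hat\theta_{jx}=N_{jx}+\lambda$ on $\{|y|>T\}$ is at most $(K+1)n/T$ if $\lambda=1$. It is at most $n(3+\log(1/\lambda))$ if $\lambda=\min\{1,T/K\}$.*

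*Proof.* (a) Fix $x$, and put
$$S=\sum_j\theta_{jx}\mathbf 1\{N_j=y\},\qquad\hat S=(y_x+1)(\Phi(y+e_x)+1).$$
The oracle is constant on $\{j:N_j=y\}$, so by (4) the excess in coordinate $x$ is at most $\mathbb E\,d(S,\hat S)$.

Let $\mu=\mathbb E\Phi(y+e_x)$ and $v=(y_x+1)(\mu+1)=\mathbb ES+y_x+1$. Since $f_j(y)\le n^{-2}$ when $\theta_{jx}>C\log n$, we have $\operatorname{Var}S\le C\log n\cdot\mathbb ES+1$. Thus $\mathbb E\,d(S,v)\lesssim\log n$ by (2).

The count $\Phi(y+e_x)$ is a sum of independent indicators, so $\mathbb E(\Phi(y+e_x)+1)^{-1}\le\min\{1,1/\mu\}$. This gives $\mathbb E[(v-\hat S)^2/\hat S]\le2(y_x+1)$. Now apply (3).

(b) If $N$ is Poisson or binomial with mean $\theta$, then $\mathbb E[\theta/(N+1)]\le1$. By Jensen's inequality,
$$\mathbb E\,d(\theta,N+\lambda)\le\theta\log(1/\lambda)+1\qquad(0<\lambda\le1).\tag{7}$$
For $\lambda=1$, use $\mathbf 1\{|N_j|>T\}\le|N_j|/T$ and
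$$\mathbb E\big[|N_j|\,d(\theta_j,N_j+\mathbf 1)\big]=\sum_x\theta_{jx}\,\mathbb E\,d(\theta_j,N_j+e_x+\mathbf 1)\le(K+1)|\theta_j|.$$
For the other claim, use $d(\theta,N+\lambda)\le\theta\log(1/\lambda)+\theta^2/(N+1)+N+\lambda$ and $K\lambda\Pr(|N_j|>T)\le|\theta_j|$. ∎

For a cell $B$, put $\alpha_j=f_j(a)$. Columns with $\alpha_j=0$ put no mass on $\{y\ge a\}$, and we omit them. Put $s_{jx}=\log(\theta_{jx}/a_x)$ for long $x$, and
$$\Lambda_j=\prod_{x\text{ short}}(1+\theta_{jx})\prod_{x\text{ long}}e^{w_x|s_{jx}|},\qquad\mu_B=|B|\sum_j\alpha_j\Lambda_j^{110}.$$
The quantity $\Lambda_j\ge1$ measures how far column $j$ is from the cell.

**Lemma 5.** $\sum_B|a|\,\mu_B\le C^Kn$.

*Proof.* For each column, $|B|\alpha_j\Lambda_j^{110}$ is a product over coordinates. It suffices to show that, for a scalar mean $\theta$, the one-dimensional factors $u_I$ satisfy
$$\sum_Iu_I\le C,\qquad\sum_I(\min I)\,u_I\le C\theta .$$
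This is clear for the finitely many short intervals.

For a long interval with corner $a=l^2$, let $s=\log(\theta/a)$. Then
$$d(a,\theta)=l^2(e^s-1-s)\ge l^2\min\{s^2,|s|\}/3 .$$
Since $l\ge2000$, it follows that $330\,l|s|\le d(a,\theta)/2+C$. Stirling's bound and $|I|\le3l$ give
$$u_I\le3e^{-d(a,\theta)+330\,l|s|}\le Ce^{-d(a,\theta)/2}\le Ce^{-(l-\sqrt\theta)^2/2}.$$
This proves the first bound, and the second when $\theta\ge1$. For $\theta<1$, use $e^{-d(a,\theta)/2}\le\theta(e/a)^{a/2}$. ∎

The next lemma is the main step.

**Lemma 6.** *If $0<|a|\le T$, the excess loss of (6) on $B$ is $O(\Gamma^{16}+\Gamma^{-40}\mu_B)$.*

*Proof.* We have $\operatorname{tr}\Pi\le\binom{D+K}K\le(1-u)^{-K}u^{-D}$ for every $u\in(0,1)$. Taking $u=e^{-1/200}$ bounds this by $C^K\Gamma^{1/2}$. So for $A$ large, each of $\operatorname{tr}\Pi$, $e^{3K}$, $D^4$ and $2+61\log\Gamma$ is at most $\Gamma$.

*Step 1: distant columns.* On $B^+$ we have $f_j=\omega g_j$, where
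$$g_j(y)=\alpha_j\exp\Big(\sum_{x\text{ long}}s_{jx}(y_x-a_x)\Big)\in[\alpha_j/\Lambda_j,\ \alpha_j\Lambda_j].$$
Call $j$ *good* if $\Lambda_j\le\Gamma$, and *bad* otherwise. Put
$$m=\sum_{\rm good}\alpha_j\le\frac{\mu_B}{|B|},\qquad\beta=\sum_{\rm bad}\alpha_j\Lambda_j^3\le\frac{\Gamma^{-107}\mu_B}{|B|}.$$

For long $x$, the inequality $\Lambda^{1/w}-1\le\Lambda/w$ gives
$$|\theta_{jx}-a_x|\le\Lambda_j\sqrt{a_x}/2,\qquad|t-a_x|\le\Gamma\sqrt{a_x}/2\quad(t\in J_x).\tag{8}$$
For short $x$, we have $\theta_{jx}\le\Lambda_j$. In both cases, $d(\theta_{jx},t)\le\Lambda_j^2\Gamma^3$ for all $t\in J_x$. So the expected loss of column $j$ on $B$ is at most $\Gamma^4|B|\alpha_j\Lambda_j^3$.

The bad columns therefore cost at most $\Gamma^{-103}\mu_B$. If $\tau m\le\beta$, the good ones cost at most $\Gamma^7|B|m\le\Gamma^{-40}\mu_B$, and we are done.

Assume from now on that $\beta<\tau m$, and fix a coordinate $x$. Define
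$$G=\sum_{\rm good}g_j\in[m/\Gamma,\ \Gamma m],\qquad G^x=\sum_{\rm good}\theta_{jx}g_j,\qquad\bar\theta=G^x/G,\qquad\bar t=\operatorname{clip}_{J_x}\bar\theta .$$
For long $x$, let $o=v=a_x$. For short $x$, let $o=0$ and $v=\tau+m^{-1}\sum_{\rm good}\alpha_j\theta_{jx}$. In both cases,
$$\sum_{\rm good}\alpha_j(\theta_{jx}-o)^2\le\Gamma^2vm,\qquad(\bar\theta-o)^2\le\Gamma^4v,\qquad\bar t\ge\frac v{2\Gamma^2}.\tag{9}$$
The first bound uses (8), or $\theta_{jx}\le\Gamma$ for short $x$. The second follows by Jensen's inequality. The third uses $\bar t\ge a_x/\Gamma$ for long $x$, and $\bar t\ge(\bar\theta+\tau)/2$ for short $x$.

Put $U=G^x-oG$ and $\mathcal E=m+\tau|B|m^2$. Call a random pair $(G',G'^x)$ *accurate* if, with $U'=G'^x-oG'$ and $\ell_2$ norms over $B$,
$$\mathbb E\|G'-G\|^2\lesssim\Gamma^4\mathcal E,\qquad\mathbb E\|U'-U\|^2\lesssim\Gamma^6v\,\mathcal E.\tag{10}$$

*Step 2: exchangeable columns.* A good column satisfies $f_j\ge\alpha_j/\Gamma^2$ on $B$. As in Doeblin's minorization, we may generate $N_j$ in two stages. With probability $q_j=|B|\alpha_j/\Gamma^2$, *flag* $j$ and draw $N_j$ uniformly from $B$. Otherwise, draw it from the residual law.

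Let $S$ be the set of flagged columns. Let $\Phi'=\Phi_{-\min S}$, or $\Phi'=\Phi$ if $S$ is empty. Given $S$, the profile $\Phi_{-j}$ has the same law for every $j\in S$. Also, $\Phi_{-j}$ is independent of $N_j$ and of the flag of $j$. Thus for every symmetric rule $h'$, every good $j$, and $y\in B$,
$$\mathbb E\big[\mathbf 1\{N_j=y\}\,d(\theta_{jx},h'_x(y;\Phi_{-j}))\big]=\frac{f_j(y)}{q_j}\,\mathbb E\big[\mathbf 1\{j\in S\}\,d(\theta_{jx},h'_x(y;\Phi'))\big].$$
On the right, even the oracle must use one value for all flagged columns.

Define
$$\tilde G=\sum_{j\in S}\frac{g_j}{q_j},\qquad\tilde G^x=\sum_{j\in S}\frac{\theta_{jx}g_j}{q_j},\qquad\tilde\theta=\tilde G^x/\tilde G,\qquad\hat t=h_x(\cdot\,;\Phi').$$
If $S$ is empty, set $\tilde\theta=\min J_x$. By (4), the best common value is $\tilde\theta(y)$. Since $\omega\le1$, the excess loss of the good columns in coordinate $x$ is at most
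$$\sum_{y\in B}\mathbb E\big[\tilde G\,d(\tilde\theta,\hat t)\big].\tag{11}$$

The pair $(\tilde G,\tilde G^x)$ is unbiased for $(G,G^x)$, and $g_j^2/q_j\le\Gamma^4\alpha_j/|B|$. By independence of the flags and (9), it is accurate.

*Step 3: the fit is accurate.* Let $(\hat G,\hat G^x)$ be computed from $\Phi'$. For good $j$, let $p_j$ be the Taylor polynomial of $g_j$ at $a$ of degree $D$. We have $\sum_{i\ge D}|u|^i/i!\le2^{-D}e^{2|u|}\le\tau$ for $|u|\le\log\Gamma$. So on the convex hull of $B^+$,
$$|g_j-p_j|\le\tau\alpha_j,\qquad|\partial_x(g_j-p_j)|\le\tau\alpha_j\frac{\log\Gamma}{w_x}\quad(x\text{ long}).\tag{12}$$

Let $p=\sum_{\rm good}p_j$ and $g=\sum_jg_j$. Then $g\le2\Gamma m$ and $|g-p|\le2\tau m$ on $B^+$. The vectors $\xi_j=\Pi(\mathbf 1\{N_j=\cdot\}/\omega)$ are independent, their sum has mean $\Pi g$, and
$$\sum_j\mathbb E\|\xi_j\|_{B^+}^2=\sum_{y\in B^+}\Pi_{yy}\frac{g(y)}{\omega(y)}\le2\Gamma^3m .$$
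Now $\hat G$ is this sum with at most one term removed, and the removed term has squared norm at most $\sum_j\|\xi_j\|_{B^+}^2$. Since $\Pi p=p$ and $|B^+|\le\Gamma|B|$,
$$\mathbb E\|\hat G-p\|_{B^+}^2\lesssim\Gamma^3\mathcal E.\tag{13}$$
With (12), this gives the first part of (10).

Suppose $x$ is long. Then $\hat U-U=a_x\Delta_x(\hat G-G)$, where $\Delta_x$ is the forward difference. The $L_2$ Markov inequality (Hille et al., 1937) states that $\|\psi'\|_{L_2[0,w]}\le C_0D^2w^{-1}\|\psi\|_{L_2[0,w]}$ for polynomials $\psi$ of degree at most $D$, with $C_0$ universal. It implies
$$\|\Delta\psi\|_{\ell_2\{0,\dots,w-1\}}\le4C_0D^2w^{-1}\|\psi\|_{\ell_2\{0,\dots,w\}} .$$
Indeed, this is trivial if $w\le2C_0D^2$. Otherwise it follows from $\|\Delta\psi\|_{\ell_2}\le\|\psi'\|_{L_2}$ and $\|\psi\|_{L_2}\le\|\psi\|_{\ell_2}+\|\psi'\|_{L_2}$.

Applying this along lines in direction $x$, (13) gives $\mathbb E\|a_x\Delta_x(\hat G-p)\|^2\lesssim\Gamma^4a_x\mathcal E$. By (12), $|a_x\Delta_x(G-p)|\le\sqrt{a_x}\,\tau m\log\Gamma$. Together these give the second part of (10).

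Suppose $x$ is short. The removed point lies in $B$, so it does not affect $\hat U=\hat G^x$. Thus $\hat U$ is a sum of independent vectors. Its mean is $\Pi g^x$, where $g^x=\sum_j\theta_{jx}g_j\le\Gamma vm$. Its total variance is at most
$$(a_x+1)\sum_{y\in B^+}\Pi_{yy}\frac{g^x(y)}{\omega(y)}\lesssim\Gamma^3vm .$$
Both $g^x$ and $G^x$ are within $2\Gamma\tau m$ of the polynomial $\sum_{\rm good}\theta_{jx}p_j$. So the squared bias is $O(\Gamma^3\tau^2m^2|B|)$. As $v\ge\tau$, (10) holds again.

*Step 4: ratios.* Let $t'$ be the clipped ratio of an accurate pair. At points where $G'\ge G/2$, use
$$|t'-\bar t|\le\frac{|(U'-U)-(\bar\theta-o)(G'-G)|}{G'},\qquad(\sqrt{t'}-\sqrt{\bar t})^2\le\frac{(t'-\bar t)^2}{\bar t}.$$
At the other points, use $(\sqrt{t'}-\sqrt{\bar t})^2\le\Gamma^2\le4\Gamma^2(G'-G)^2/G^2$. With (9), both cases give
$$G\,(\sqrt{t'}-\sqrt{\bar t})^2\lesssim\frac{\Gamma^3}m\Big[\frac{(U'-U)^2}v+\Gamma^4(G'-G)^2\Big].$$
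By (10), the expected sum of the left side over $B$ is $O(\Gamma^{11}\mathcal E/m)$.

This applies to $\hat t$ and to $\tilde t=\operatorname{clip}_{J_x}\tilde\theta$. Since $\tilde\theta$ is an average of good entries, we also have
$$|\sqrt{\tilde\theta}-\sqrt{\tilde t}|\le\sqrt\tau,\qquad|\sqrt{\tilde\theta}-\sqrt{\hat t}|\le\Gamma,\qquad\tilde\theta/\hat t\le\Gamma^{61}.$$
Using (2) and $\tilde G\le2G+(\tilde G-G)^2/G$, we bound (11) by
$$\Gamma\sum_{y\in B}\mathbb E\Big[2G\big(\sqrt{\tilde\theta}-\sqrt{\hat t}\big)^2+\Gamma^2\frac{(\tilde G-G)^2}G\Big]\lesssim\Gamma^{12}(1+\tau|B|m).$$
Sum over the $K\le\Gamma$ coordinates, and use $|B|m\le\mu_B$. ∎

**Proposition 7.** *For $n$ large and $K\le n^{1/4}$, the total excess loss of Algorithm 1 is $O(n\rho(n,K))$.*

*Proof. Few contexts.* Here $K\le\log n$ and $T\ge K$. For $A$ large, Lemma 5 gives
$$\sum_{0<|a|\le T}\Gamma^{-40}\mu_B\le\frac{e^{-40AK}}T\sum_B|a|\mu_B\le\frac nT .$$
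For $1\le s\le T$, the number of cells with $|a|\le s$ is at most
$$e^K\Big(\sum_Ie^{-K(\min I)/s}\Big)^K\le\big(C(1+s/K)\big)^{K/2}\le(2CT/K)^{(K-1)/2}(2Cs)^{1/2}.$$
Sum over dyadic ranges of $|a|$. Since $2/5<1/2$, the series is geometric, and
$$\sum_{0<|a|\le T}\Gamma^{16}=e^{16AK}\sum_{0<|a|\le T}(T/|a|)^{2/5}\le(C_1T/K)^{K/2}.$$
Here $C_1\ge e^2$ depends only on $A$, and this fixes the constant in Algorithm 1. By Lemmas 4 and 6, the total excess is
$$O\big(K\log n+Kn/T+(C_1T/K)^{K/2}\big)=O(n^{K/(K+2)}).$$

*Many contexts.* Here $\rho\asymp\log(1/z)$, $T\le\log n$, and $\log(1/\lambda)\le2\log(1/z)$. The number of $y$ with $|y|\le T$ is at most $(1-z)^{-K}z^{-T}\le n^{1/4}$. Lemma 4 bounds the excess by $O(Kn^{1/4}\log n+n\log(1/z))=O(n\rho)$. ∎

### A.2 Proof of Theorem 1: upper bound

Return to a sample of size exactly $n$, with $n$ large and $K\le n^{1/4}$. Permute the columns uniformly at random, and let $\vartheta_j$ be the column at position $j$. This changes neither our risk nor the oracle's. By the log-sum inequality,
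$$n\,r_n(\pi,P,Q)\le\mathbb E\sum_jd(\vartheta_j,\hat\theta_j),\qquad\text{while}\qquad n\,r_n^*(\pi,P)=\mathbb E\sum_jd(\vartheta_j,\mathbb E[\vartheta_j\mid N]).$$

Call a column *large* if $|\theta_j|>n^{3/4}$. Let $S_1,S_2$ be the sets of non-large columns that fall in the two groups. Let $\mathcal G$ be the event that every large column receives more than $n^{3/4}/2$ samples, and that $\sum_{S_i}|\theta_j|\le3n/4$ for $i=1,2$. The Chernoff and Hoeffding bounds give $\Pr(\mathcal G^c)\le Ce^{-n^{1/4}/8}$.

Reveal to the oracle the coins, the set of columns in each group, and whether $\mathcal G$ holds. On $\mathcal G$, also reveal the position of each large column. Let $\theta^\circ$ be the resulting posterior mean. Extra information lowers the oracle's risk, so by (4),
$$n(r_n-r_n^*)\le\mathbb E\sum_jd(\theta_j^\circ,\hat\theta_j).\tag{14}$$

On $\mathcal G^c$, the sum is at most $n^C$, whatever $k$ is. Indeed, at most $n$ symbols are seen, and their estimates lie in $[n^{-C},n^C]$. Both $\theta^\circ$ and $\hat\theta$ are constant on the unseen symbols of a group. In context $x$, those symbols together contribute $d(u,\Phi(e_x)+1)$ for some $u\le n$. So $\mathcal G^c$ contributes $O(1)$ to (14).

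On $\mathcal G$, note that Algorithm 1 reads the profile only at points with $|y|\le2T+1<n^{3/4}/2$. The large columns thus do not affect the other estimates, and they receive the estimate $N_{jx}+\lambda$. By (7), they contribute at most $n\log(1/\lambda)+Kn^{1/4}\lesssim n\rho$.

The multinomial and Poisson likelihoods agree up to a permutation-invariant factor. So on $\mathcal G$, the restriction of $\theta^\circ$ to the positions of $S_i$ is the oracle of Section A.1 for the family $S_i$. These positions contribute a nonnegative function $Z_i$ of their own counts. By (4), the Poisson expectation of $Z_i$ is the excess loss in Proposition 7.

Finally, fix $S_i$ with $u=\sum_{S_i}|\theta_j|\le3n/4$. At counts with total $s$, the ratio of their multinomial probability to their Poisson probability is
$$\frac{\Pr(\mathrm{Poi}(n-u)=n-s)}{\Pr(\mathrm{Poi}(n)=n)}\le C .$$
Hence $\mathbb E[Z_i\mathbf 1_{\mathcal G}]\lesssim n\rho$, and $R_n(Q)\lesssim\rho$. The two easy bounds of Section 4 complete the upper bound. ∎

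### A.3 Proof of Theorem 1: lower bound

For fixed $\pi$ and a permutation-invariant prior on $P$, the *Bayes regret* is
$$\mathcal R=\inf_Q\mathbb E\big[r_n(\pi,P,Q)-r_n^*(\pi,P)\big].$$
It is a lower bound on $R$. By (4), $n\mathcal R=\mathbb E\sum_jd(\theta_j^*,\theta_j^{\rm B})$, where $\theta^*$ is the oracle's posterior mean and $\theta^{\rm B}$ is the posterior mean given only the sample.

For bounded $n$, use one context, whose row is a random relabeling of $(1,0,\dots)$ or $(\frac12,\frac12,0,\dots)$, each with probability $\frac12$. When a single symbol is observed, the two oracles give it probabilities $1$ and $\frac12$. Hence $R\gtrsim2^{-n}$, which suffices.

For large $n$, the case $\gamma=1$ of the next proposition finishes the proof. The other case is needed for Theorem 2.

**Proposition 8.** *Let $n$ be large. Let $\gamma=1$, or let $\gamma=10^{-3}$ and $K\ge2$. There are $K'\le\kappa$, $m\le k$, and a finitely supported random nonnegative $K'\times m$ matrix $M$ with row sums $\gamma$, with the following property. Complete $M$ to a stochastic matrix by any number of deterministic columns, each with at most one nonzero entry, and permute all columns uniformly. Then, for $\pi$ uniform on $[K']$,*
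$$\mathcal R\gtrsim\min\{\rho(n,K),\ \log(1+\kappa k/n)\}.$$

*Proof.* Both constructions below have $K'\ge2$ when $K\ge2$. Call a symbol *visible* if it is seen in at least $\min\{2,K'\}$ contexts. A visible symbol must come from $M$. Visibility is determined by the sample, so (4) gives
$$n\mathcal R\ge\mathbb E\sum_{j\text{ visible}}d(\vartheta_j,\theta_j^{\rm B})-\mathbb E\sum_{j\text{ visible}}d(\vartheta_j,\theta_j^*).\tag{15}$$
The first term can only decrease if the permutation is revealed to the learner. The second is at most the corresponding loss of any rule that knows $M$.

*Dense construction.* We perturb well-separated columns, as Orlitsky and Suresh (2015) did with probabilities in one context. Choose a large constant $A_0$, and then a small constant $c_0$. Put
$$K'=\min\{K,\lfloor c_0n\rfloor\},\qquad t_*=300A_0^2\,n^{2/(K'+2)} .$$
Let $m$ be the largest even integer not exceeding $\min\{k,\gamma n/(K't_*)\}$. Then $m\ge2$, because $K'n^{2/(K'+2)}\le\max\{n^{2/3}\log n,\ e^2c_0n\}$. Put $t=\gamma n/(K'm)\ge t_*$, so that $m\le(t/(300A_0^2))^{K'/2}$.

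A Euclidean ball of radius $r$ in $\mathbb R^{K'}$ has volume at most $(18r^2/K')^{K'/2}$. So the cube $[t/4,t/2]^{K'}$ contains points $v_1,\dots,v_{m/2}$ at mutual distance at least $A_0\sqrt{K't}$. Let the columns of $nM/K'$ be
$$\theta_{\pm i}=t\mathbf 1\pm\big(v_i+\sqrt t\,\xi_i/4\big),$$
where the $\xi_i$ are independent and uniform on $\{0,1\}^{K'}$. The rows of $M$ sum to $\gamma$. The columns $\theta_{\pm i}$ have entries in $[t/4,2t]$ and are at least $A_0\sqrt{K't}/2$ apart.

Knowing $M$, estimate each column by the one nearest to its count vector. With $\delta_j=\|N_j-\vartheta_j\|_2$, inequality (2) bounds the expected loss for a column of $M$ by
$$\frac{16}t\,\mathbb E\big[\delta_j^2\,\mathbf 1\{\delta_j\ge A_0\sqrt{K't}/4\}\big]\le\frac{256\,\mathbb E\delta_j^4}{A_0^2K't^2}\le\frac{CK'}{A_0^2}.$$

For the first term of (15) we use Assouad's argument. Flipping one bit $\xi_{ix}$ changes the law of the sample by KL divergence at most $1/2$, hence by total variation at most $1/2$. It moves $\sqrt{\theta_{+i,x}}$ by at least $1/12$. The symbol is visible with probability at least $1-2e^{-t/4}\ge3/4$. By (2), each bit therefore contributes at least a positive constant that does not depend on $A_0$.

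For $A_0$ large, (15) gives
$$\mathcal R\gtrsim K'm/n\gtrsim\min\{\kappa k/n,\ n^{-2/(K+2)}\}.$$
This proves the proposition whenever $L:=\min\{\kappa k/n,\ \kappa/\log n\}$ is below a fixed constant $L_0$.

*Sparse construction.* Let $L\ge L_0$. It suffices to show $\mathcal R\gtrsim\log L$. Put
$$K'=\kappa,\qquad q=\lfloor\sqrt L\rfloor,\qquad g=\lceil n/\kappa\rceil,\qquad m=qg\le\min\{k,2n\}.$$
Divide the columns into $g$ groups of size $q$. Independently for each context and group, give mass $\gamma/g$ to one uniformly chosen column of the group. Each $\theta_{jx}$ then equals $t=\gamma n/(\kappa g)$ with probability $1/q$, and is zero otherwise. Estimating it by its mean $t/q$ has expected loss $\eta=(t/q)\log q$.

Each context–group pair has sampling probability in $[\gamma/(2n),1/n]$, independently of $M$. It is unobserved with probability at least $1/4$, and observed with probability at least $\gamma/4$.

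Fix $(x,j)$, and consider the contexts other than $x$ in which $j$ is seen. Let $\mathcal A$ be the event that there are fewer than two of them, or that another column of $M$ is nonzero in all of them. This event is independent of row $x$ of $M$.

Let $V$ count the contexts other than $x$ in which the group of $j$ is observed. Each of these independently rules out a given rival column with probability at least $1/(2q)$. Therefore
$$\Pr(\mathcal A\mid V)\le me^{-V/(2q)}+\Pr(\mathrm{Bin}(V,1/q)\le1).$$
The variable $V$ is a sum of negatively correlated indicators. By Chebyshev's inequality, $V\ge\gamma\kappa/10$ with probability $1-O(1/\kappa)$. Since $\kappa/q\ge\sqrt L\log n$, we get $\Pr(\mathcal A)\le1/16$ for $L_0$ large.

A rule that knows $M$ identifies the column off $\mathcal A$, and can output $t/q$ on $\mathcal A$. Its expected loss at $(x,j)$ is at most $\eta/16$.

On the other hand, with probability at least $3/16$, symbol $j$ is visible and its group is unobserved in context $x$. The posterior of $\theta_{jx}$ given the sample and the permutation is then its prior, so the learner loses $\eta$. Summing in (15) gives
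$$n\mathcal R\ge\kappa m\eta/8=\gamma n(\log q)/8 .\qquad∎$$

### A.4 Proof of Theorem 2

The upper bound follows from (1). For $K=1$ the competitive loss equals the regret, so let $K\ge2$. Take $M$ from Proposition 8 with $\gamma=10^{-3}$ and with its parameter $k$ so large that the bound is $c\rho(n,K)$. Let $u$ be uniform on $[K']$.

We keep $n$, $K$ and the law of $M$ fixed, and let the vocabulary size $k$ tend to infinity. The plan is to complete $M$ so that $u$ becomes the oracle's worst context distribution.

*The completion.* Put $\phi(p)=p(1-p)^n$, $\ell=\lceil n/K'\rceil$, $\nu=3/4-\gamma$, and
$$\zeta_x=\nu^{-1}\sum_j\phi'((uM)_j)\,M_{xj}.$$
If $b_i=\Pr(\mathrm{Bin}(n,p)=i)$, then $\phi'=b_0-b_1$ and $p\phi''=2(b_2-b_1)$. Thus $|\phi'|\le1$, $|p\phi''|\le2$, and $|\zeta_x|\le2\gamma$.

Define $P^{(k)}$ by adding to $M$ symbols that are each private to one context.

- Row $x\le K'$ spreads mass $1/4$ evenly over $\ell$ symbols, and mass $\nu$ evenly over $\lceil k^{1/2+\zeta_x}\rceil$ further *diffuse* symbols.
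- Row $x>K'$ is uniform on $\lfloor k/(2K)\rfloor$ diffuse symbols.
- All remaining columns are zero.

*The oracle's risk.* Let $\Psi_t$ be the pattern of the first $t$ pairs: contexts are kept, and symbols are renamed in order of first appearance (Orlitsky et al., 2004). The oracle predicts the pattern by its true conditional law, and spreads the probability of a new symbol evenly over the unseen ones. Hence, with $H$ denoting entropy,
$$r_n^*(\pi,P)=H(\Psi_{n+1}\mid\Psi_n,X_{n+1})+\log k\sum_j\phi((\pi P)_j)-\sum_x\pi_xH(P_x)+O(n/k).$$
Under $P^{(k)}$, a diffuse symbol repeats with probability $O(n^2k^{-1/4})$. So, uniformly in $\pi$,
$$r_n^*(\pi,P^{(k)})=W(\pi)\log k+W_0(\pi)+o(1),\tag{16}$$
where $W_0$ is continuous and does not depend on $k$, and
$$W(\pi)=\sum_j\phi\Big(\sum_{x\le K'}\pi_xM_{xj}\Big)+\sum_{x\le K'}\Big[\ell\,\phi\Big(\frac{\pi_x}{4\ell}\Big)+\nu\pi_x\Big(\frac12-\zeta_x\Big)\Big].$$

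*The unique maximizer of $W$ is $u$.* Let $p_0=1/(4\ell K')\in[1/(8n),1/(4n)]$. By the choice of $\zeta_x$, each partial derivative of $W$ at $u$ with $x\le K'$ equals $\phi'(p_0)/4+\nu/2>0$. The other partial derivatives vanish. Thus $\langle\nabla W(u),\pi-u\rangle\le0$.

To bound the remainder, put
$$E(p,p')=\phi(p)-\phi(p')-\phi'(p')(p-p'),\qquad\chi(p,p')=\frac{(p-p')^2}{p+p'},$$
with $\chi(0,0)=0$. We always have $E\le6\chi$. This follows from $|p\phi''|\le2$ when $p'/2\le p\le2p'$, and from $|\phi'|\le1$ otherwise.

At $p'=p_0$ there is a stronger bound. We have $\phi''\le-n/2$ on $[0,2p_0]$, and $\phi'(p)\le\phi'(2p_0)$ for $p\ge2p_0$. Therefore
$$E(p,p_0)\le-\frac n4|p-p_0|\min\{|p-p_0|,p_0\}\le-\frac{\chi(p,p_0)}{32}.$$
The function $\chi$ is convex and homogeneous of degree one, hence subadditive. It follows that
$$W(\pi)-W(u)\le\Big(6\gamma-\frac1{128}\Big)\sum_{x\le K'}\chi(\pi_x,u_x)<0\qquad(\pi\ne u).$$

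*Conclusion.* The maximizers of $W\log k+W_0$ therefore converge to $u$. By (16), for each of the finitely many values of $M$,
$$\sup_\pi r_n^*(\pi,P^{(k)})=r_n^*(u,P^{(k)})+o(1).$$
Hence $\inf_Q\epsilon_n(Q,\mathcal F_{\rm col})$ is at least the Bayes regret at $u$ of the uniformly permuted $P^{(k)}$, minus $o(1)$.

This Bayes regret equals the conditional mutual information $I(M;\Psi_{n+1}\mid\Psi_n,X_{n+1})$, a continuous function of a law on a fixed finite set. Diffuse symbols never repeat in the limit, so the limit as $k\to\infty$ is unchanged if every $\zeta_x$ is replaced by $0$. After this replacement the completion is deterministic, and Proposition 8 bounds the Bayes regret below by $c\rho(n,K)$. ∎
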